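\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\oc}{\overline{c}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Sharp Rician Threshold for the Outage Exponent of Non-Centered Non-Separable MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Central limit theorems describe the outage probability of a large multiple-input multiple-output (MIMO) channel within a bounded number of nats of the ergodic rate. At a fixed lower rate per antenna, the relevant quantity is the exponent of this probability on the scale $M^2$, where $M$ is the number of transmit antennas. We study the exponent for Rician channels with a block-constant, non-separable variance profile whose transmit modes form clusters. Suppose that the line-of-sight (LoS) Gram matrix of each cluster is $K$ times the mean Gram matrix of its scattered part. For $K>0$, this requires each cluster to be at least as large as the receive array. Let $\rho$ be the peak signal-to-noise ratio (SNR) of the scattered part. If $K\le1$ or $\rho\le27K^2/(K-1)^3$, then the exponent exists at every rate, is convex, and can be computed from a geometrically convergent recursion. At every other rational pair $(K,\rho)$, no algorithm computes the exponent, defined as a lower limit, for all such channels. The hard channels have many more transmit than receive antennas, and their variances take only two, arbitrarily close, values. If the LoS Gram matrices are only required to be at most $K$ times the scattered ones, which permits any aspect ratio, then the exponent exists and is computable at all SNRs if and only if $K\le1$.
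\end{abstract}

\section{Introduction}
A slowly fading MIMO link is in outage when its mutual information (MI) falls below the transmission rate. Realistic channel models, including the Weichselberger model~\cite{weich} and the plane-wave model of holographic MIMO~\cite{pizzo}, have a non-separable variance profile and often contain an LoS component. For these non-centered non-separable channels, Zhang, Song and Letaief~\cite{zsl} gave a central limit theorem (CLT) for the MI and used it to approximate the outage probability.

The MI has a mean of order $M$ and a variance of order one. The CLT therefore covers a back-off of $O(1)$ nats from the ergodic rate. A back-off by a fixed fraction of that rate leads to outage probabilities of the form $\exp(-M^2\cE(r))$. It is natural to ask whether the exponent $\cE(r)$ can be obtained from a fixed-point procedure, as the mean and variance can. We show that the answer changes at a sharp threshold in the strength of the LoS.

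\subsection{Existing Works}
Table~\ref{tab} lists the closest results.
\begin{table}[h]
\caption{Related Works.}\label{tab}
\centering
\begin{tabular}{|c|c|c|}
\hline
& Centered i.i.d. & Non-centered and non-separable\\ \hline
Mean & \cite{mss} & \cite{hln}\\ \hline
Gaussian fluctuation & \cite{mss,hkl} & \cite{zsl}\\ \hline
Outage exponent & \cite{kmmc} & This work\\ \hline
\end{tabular}
\end{table}

\textbf{Typical behavior:} The deterministic equivalent of the MI for a variance profile with LoS is due to Hachem \textit{et al.}~\cite{hln}. Recent extensions treat the mean under general Rayleigh correlation~\cite{zhuang} and the CLT for sparse profiles~\cite{wpj}. They do not address large deviations.

\textbf{Large deviations:} Kazakopoulos \textit{et al.}~\cite{kmmc} found the exponent of the i.i.d. Rayleigh channel from the joint eigenvalue density. For variance profiles, upper bounds on the scale $M^2$ were obtained in~\cite{guionnet}, and the largest eigenvalue was treated on the scale $M$ in~\cite{dgh}. A block profile leads to a multi-matrix integral. Limits of such integrals are known for convex potentials~\cite{gs,jekel} and for certain low-temperature models~\cite{gm}. The potential that arises from the MI is in general not convex.

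\textbf{Computability:} The value of a non-local game is uncomputable~\cite{mip,bcv}, and a Gaussian network with uncomputable capacity is constructed in~\cite{network}. Our threshold resembles that of the hard-core model, where approximate counting becomes hard exactly at the phase transition of a homogeneous system~\cite{weitz,sly}.

\subsection{Challenges}
A non-separable profile leaves no usable joint eigenvalue density. The LoS also removes the circular symmetry of the channel law. Below the threshold, we need a substitute for convexity that is valid all the way up to the threshold. Above it, we must produce hardness from an arbitrarily weak instability.

\subsection{Contribution}
\begin{itemize}
\item We integrate out the channel and show that the remaining potential is circularly symmetric and, under an explicit condition on the LoS and the SNR, strongly plurisubharmonic. From this we deduce that a two-step Gaussian recursion converges at a dimension-free rate. For block channels it yields the exponent at every rate (Theorems~\ref{th:mix} and~\ref{th:exp}).
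\item For an LoS matched to the scattering, we show that the condition is exact. As soon as it fails, the exponent of a slightly perturbed white Rician channel can encode the halting problem (Theorem~\ref{th:hard} and Corollary~\ref{cor}).
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:pos} and~\ref{sec:neg} prove the two sides of the threshold, and Section~\ref{sec:con} concludes. The appendices contain auxiliary proofs and the quoted theorems.

\textit{Notations}: $Z^*$, $\|Z\|$ and $\|Z\|_F$ are the conjugate transpose, spectral norm and Frobenius norm of $Z$. The semidefinite order is $\preceq$, and $\KL$ is relative entropy. Logarithms are natural. A smooth real function on $\C^m$ is \emph{plurisubharmonic} (psh) if its complex Hessian $[\partial_{z_i}\partial_{\bar z_j}]$ is positive semidefinite. It is \emph{circular} if it is invariant under $z\mapsto e^{\mathrm{i}\omega}z$. Projections are orthogonal. A Gaussian matrix is \emph{standard} if its entries are i.i.d. $\mathcal{CN}(0,1/M)$.

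\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Non-Separable Rician Channels}
As in~\cite{zsl}, the channel and its MI are
\begin{equation}
H=A+\Sigma^{\circ\frac12}\odot X\in\C^{N\times M},\qquad C=C(H)=\log\det(I+\zeta^{-1}HH^*).
\end{equation}
Here $A$ is the LoS matrix, $\Sigma^{\circ\frac12}$ is the entrywise square root of the variance profile, $\odot$ is the entrywise product, and $X$ is standard. We normalize the entries of $\Sigma$ to be at most one, so that $\rho=1/\zeta$ is the peak SNR of the scattered part.

A \emph{block channel} is a sequence of the form
\begin{equation}
A=A_0\otimes I_k,\qquad \Sigma=\Sigma_0\otimes\mathbf 1_{k\times k},\qquad k\to\infty,
\end{equation}
where $A_0$ and $\Sigma_0$ are fixed $N_0\times M_0$ matrices. In statements about algorithms, their entries and the other parameters are algebraic numbers.

\subsection{Problem Formulation}
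For a rate $r>0$ per transmit antenna, define
\begin{equation}
\cE_M(r)=-\frac{1}{M^2}\log\PP(C\le Mr),\qquad \cE(r)=\liminf_{k\to\infty}\cE_M(r).
\end{equation}
We say that the exponent \emph{exists} if this lower limit is a limit. It is \emph{computable} on a class of block channels if some algorithm, given a channel of the class, a rational $r>0$ and a rational tolerance, returns $\cE(r)$ within that tolerance. No bound is placed on the running time. We also use the concave function
\begin{equation}
\Lambda_M(s)=-\frac1{M^2}\log\E e^{-sMC},\qquad s\ge0 .
\end{equation}

\section{Main Results}\label{sec:main}
We make the following assumptions.

\textbf{A.1}: The ratio $N/M=d\in(0,\infty)$ is fixed.

\textbf{A.2}: The columns are partitioned into clusters, and cluster $b$ has $\lambda_bM$ columns. All columns of $\Sigma$ in cluster $b$ equal the diagonal of a diagonal matrix $D_b$ with $0\prec D_b\preceq I$. In a block channel, the clusters are fixed unions of block columns.

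\textbf{A.3}: For constants $0\le K_-\le K_+$, the submatrix $A_b$ of $A$ formed by cluster $b$ satisfies
\begin{equation}
K_-\lambda_bD_b\preceq A_bA_b^*\preceq K_+\lambda_bD_b .
\end{equation}

The matrix $\lambda_bD_b$ is the mean Gram matrix of the scattered part of cluster $b$. Thus $K_\pm$ bound the Rician factor of the cluster over all receive directions. We call a channel \emph{$K$-matched} if one can take $K_-=K_+=K$, and \emph{$K$-bounded} if one can take $K_-=0$ and $K_+=K$. Note that $K_->0$ forces $\lambda_bM\ge N$, whereas $K$-bounded channels may have any aspect ratio. Put
\begin{equation}\label{theta}
\theta=\max_{0\le x,y\le1}xy\,(K_+-1-K_-x-K_+y).
\end{equation}
Then $\theta=0$ if $K_+\le1$. For $K>1$,
\begin{equation}\label{thetavals}
\theta=\frac{(K-1)^3}{27K^2}\quad(K\text{-matched}),\qquad\theta=\frac{(K-1)^2}{4K}\quad(K\text{-bounded}).
\end{equation}

\subsection{Below the Threshold}
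Let $\widetilde A_b=D_b^{-1/2}A_b$. For $\Phi\in\C^{N\times n}$, let $F_b=(I+D_b^{1/2}\Phi\Phi^*D_b^{1/2})^{-1}$. Let $\cH(\Phi,X)$ be the $N\times M$ matrix whose cluster $b$ is
\begin{equation}
D_b^{1/2}\big(F_b\widetilde A_b+F_b^{1/2}X_b\big),
\end{equation}
where $X_b$ is cluster $b$ of $X$. Starting from $H_0=0$, define
\begin{equation}\label{rec}
\Phi_t=(\zeta I+H_{t-1}H_{t-1}^*)^{-1/2}Z_t,\qquad H_t=\cH(\Phi_t,X^{(t)}),
\end{equation}
where $Z_t\in\C^{N\times n}$ and $X^{(t)}\in\C^{N\times M}$ are independent standard matrices.

\begin{theorem}[Dimension-free convergence]\label{th:mix}
Assume \textbf{A.1}--\textbf{A.3} and $\zeta>\theta$, and let $s_0>0$. There are constants $L<\infty$ and $\eta\in(0,1)$, computable from $d,\zeta,K_\pm,s_0$ alone, such that for all $M$, all integers $0\le n\le s_0M$ and all $t\ge1$,
\begin{equation}
\Big|\E C(H_t)-\frac{\E[Ce^{-nC}]}{\E[e^{-nC}]}\Big|\le L\big(M(1-\eta)^t+1\big).
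\end{equation}
\end{theorem}

\begin{theorem}[The outage exponent]\label{th:exp}
Consider a block channel that satisfies \textbf{A.1}--\textbf{A.3}.

(i) Let $\zeta>\theta$. For $n=\lfloor sM\rfloor$, the limit $\oc_t(s)=\lim_k\E C(H_t)/M$ exists. As $t\to\infty$, it converges to a continuous non-increasing function $\oc(s)$, geometrically and uniformly for bounded $s$. For every $r>0$,
\begin{equation}\label{formula}
\lim_{k\to\infty}\cE_M(r)=\sup_{s\ge0}\big[\Lambda(s)-sr\big],\qquad\Lambda(s)=\int_0^s\oc(v)\,dv .
\end{equation}

(ii) If $\zeta=\theta>0$, the exponent also exists, and it is the limit of~(\ref{formula}) as the noise level decreases to $\theta$.

In both cases the exponent is convex in $r$ and computable.
\end{theorem}

The number $\oc_t(s)$ is deterministic. It is obtained by running~(\ref{rec}) with free circular elements in place of the Gaussian matrices. Near the ergodic rate $\oc(0)$, formula~(\ref{formula}) agrees with the Gaussian approximation.

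\begin{proposition}\label{prop}
In the setting of Theorem~\ref{th:exp}(i), $\Var\,C$ converges to a limit $V$. If $V>0$, then $\cE(\oc(0)-x)=\frac{x^2}{2V}(1+O(x))$ as $x\downarrow0$.
\end{proposition}

\subsection{Above the Threshold}
\begin{theorem}[Uncomputability]\label{th:hard}
Fix rational numbers $K>1$, $0<\zeta<(K-1)^3/(27K^2)$ and $0<\delta\le1/(4K)$. At noise level $\zeta$, the exponent is not computable on the class of $K$-matched block channels whose variances belong to $\{1-\delta,1\}$.
\end{theorem}

The channels built in the proof have a small ratio $N/M$, which depends on the instance. Theorems~\ref{th:exp} and~\ref{th:hard}, together with~(\ref{thetavals}), give our main conclusion.

\begin{corollary}[Sharp threshold]\label{cor}
Let $K\ge0$ and $\rho>0$ be rational. Put $\rho_c(K)=27K^2/(K-1)^3$ for $K>1$, and $\rho_c(K)=\infty$ for $K\le1$.

(i) On the class of $K$-matched block channels at SNR $\rho$, the exponent exists and is computable if and only if $\rho\le\rho_c(K)$.

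(ii) On the class of $K$-bounded block channels, the exponent exists and is computable at every rational SNR if and only if $K\le1$. For $K>1$, it exists and is computable when $\rho\le4K/(K-1)^2$, and it is not computable when $\rho>\rho_c(K)$.
\end{corollary}

For $K=2$, $4$ and $10$, the critical SNR $\rho_c(K)$ is about $20.3$, $12.0$ and $5.7$ dB, respectively.

\subsection{Comparison with Existing Works}
\textbf{1. Mean and variance.} Block channels satisfying \textbf{A.1}--\textbf{A.3} meet the assumptions of~\cite{hln,zsl}. This includes the channels of Theorem~\ref{th:hard}. The threshold is therefore invisible in the fixed-point equations for the mean and variance.

\textbf{2. Closed forms.} Unlike the i.i.d. result of~\cite{kmmc}, formula~(\ref{formula}) is not a closed form. Theorem~\ref{th:hard} shows that, beyond the threshold, no formula that can be evaluated by an algorithm covers all non-separable profiles.

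\textbf{3. Methods.} The auxiliary matrix $\Phi$ is the usual replica variable~\cite{mss}, used here with a genuine integer number of replicas. The use of H\"ormander's estimate with circular symmetry comes from Berndtsson~\cite{bern} and Cordero-Erausquin~\cite{cordero}. Deriving entropy inequalities from transport inequalities for conditional laws follows an idea of Marton~\cite{marton}. The encoding of strategies by orthogonality constraints in Lemma~\ref{lem:game} is related to the projective packings of~\cite{mr}.

\section{Proof of Theorems~\ref{th:mix} and~\ref{th:exp}}\label{sec:pos}
In this section, $L,L_1,L_2,\dots$ and $\eta$ denote constants that are computable from $d,\zeta,K_\pm,s_0$. The value of $L$ may change from line to line.

\subsection{Step 1: A plurisubharmonic potential}
Put $B_b=\lambda_b^{-1}\widetilde A_b\widetilde A_b^*$, so that $K_-I\preceq B_b\preceq K_+I$. For $U\succeq0$, write $F_b=(I+D_b^{1/2}UD_b^{1/2})^{-1}$. For vectors $x,a$ and $F=(I+W)^{-1}$ with $W\succeq0$, we have
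\begin{equation}\label{square}
|x-a|^2+x^*Wx=(x-Fa)^*F^{-1}(x-Fa)+a^*(I-F)a .
\end{equation}
Applying this to each column of $D_b^{-1/2}H_b$, where $H_b$ is cluster $b$ of $H$, gives
\begin{equation}\label{psi}
\E e^{-M\Tr UHH^*}=e^{-M\psi(U)},\qquad\psi(U)=\sum_b\lambda_b\big[-\log\det F_b+\Tr B_b(I-F_b)\big].
\end{equation}
The function $\psi$ is concave, and $0\le\psi(U)\le(1+K_+)\Tr U$.

Let $\mu$ be the law of a pair $(H,\Phi)$, with $\Phi\in\C^{N\times n}$, that is proportional to
\[
\exp\big(-M\|H^*\Phi\|_F^2-M\zeta\|\Phi\|_F^2\big)\,\PP(dH)\,d\Phi .
\]
By Gaussian integration,~(\ref{square}) and~(\ref{psi}), it has the following properties.
\begin{itemize}
\item The marginal $\mu_H$ is proportional to $e^{-nC}\PP(dH)$.
\item Given $H$, the columns of $\Phi$ are i.i.d. with law $\gamma_H=\mathcal{CN}(0,M^{-1}(\zeta I+HH^*)^{-1})$.
\item Given $\Phi$, the matrix $H$ has the law of $\cH(\Phi,X)$.
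\item The marginal $\mu_\Phi$ has density proportional to $e^{-Mw}$, where $w(\Phi)=\zeta\|\Phi\|_F^2+\psi(\Phi\Phi^*)$.
\end{itemize}
Hence~(\ref{rec}) is the Gibbs sampler of $\mu$. The potential $w$ is circular even when $A\ne0$.

\begin{lemma}\label{lem:psh}
With $\kappa=\zeta-\theta$, the function $w-\kappa\|\Phi\|_F^2$ is psh.
\end{lemma}
\begin{proof}
Fix a cluster and drop its index. Let $\Psi=D^{1/2}\Phi$, $F=(I+\Psi\Psi^*)^{-1}$ and $\widetilde F=(I+\Psi^*\Psi)^{-1}=I-\Psi^*F\Psi$. Along the complex line $\Psi+z\Xi$, differentiation at $z=0$ gives
\[
\partial_z\partial_{\bar z}(-\log\det F)=\Tr F\Xi\widetilde F\Xi^*,\qquad
\partial_z\partial_{\bar z}(I-F)=F\Xi\widetilde F\Xi^*F-F\Psi\Xi^*F\Xi\Psi^*F .
\]
The last expression is a difference of two positive semidefinite matrices. Use $B\succeq K_-I$ on the first and $B\preceq K_+I$ on the second, and note that $\Psi^*F^2\Psi=\widetilde F-\widetilde F^2$. Let $x_i,y_j\in(0,1]$ be the eigenvalues of $F$ and $\widetilde F$, and write $\Xi$ in the corresponding eigenbases. The complex Hessian of the bracket in~(\ref{psi}) is then at least
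\[
\sum_{i,j}|\Xi_{ij}|^2x_iy_j\big(1+K_-x_i-K_+(1-y_j)\big)\ge-\theta\|\Xi\|_F^2 .
\]
The claim follows because $D_b\preceq I$ and $\sum_b\lambda_b=1$.
\end{proof}

\subsection{Step 2: Contraction of relative entropy}
The next three lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:T2}
Let $v$ be smooth and circular on $\C^m$, with $v-\beta|z|^2$ psh for some $\beta>0$. Let $\pi\propto e^{-v}$. Every probability measure $\nu$ has a coupling $(z,z')$ with $\pi$ such that
\[
\E\min_\omega|z-e^{\mathrm{i}\omega}z'|^2\le\frac2\beta\KL(\nu\|\pi).
\]
\end{lemma}

\begin{lemma}\label{lem:reg}
Let $R=\sqrt{K_+}+\sqrt2(1+\sqrt d)+1$. For all $\Phi,\Phi'$ and $u\ge0$,
\[
\E\|\cH(\Phi,X)-\cH(\Phi',X)\|_F^2\le(K_++1)\|\Phi-\Phi'\|_F^2,\qquad
\PP(\|\cH(\Phi,X)\|>R+u)\le e^{-M(1+u)^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:ref}
There is $L_1>1$ such that, for every law $\xi$ on $\C^N$ and all $H,H'$,
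\[
\KL(\xi\|\gamma_{H'})\le
\begin{cases}
L_1\KL(\xi\|\gamma_H)+L\|H-H'\|_F^2,&\text{if }\|H\|,\|H'\|\le R,\\
\KL(\xi\|\gamma_H)+M\|H'\|^2\int|\phi|^2d\xi+N\|H\|^2/\zeta,&\text{always}.
\end{cases}
\]
\end{lemma}

Let $\nu_t$ be the law of $\Phi_t$, and put $\mathsf D_t=\KL(\nu_t\|\mu_\Phi)$. The law $\nu_1$ is Gaussian, and $d\mu_\Phi/d\nu_1=e^{-M\psi(\Phi\Phi^*)}/\E e^{-nC}$. Therefore $\mathsf D_1\le M\E\psi(\Phi_1\Phi_1^*)\le LM^2$. We claim that, for $M$ larger than a computable constant,
\begin{equation}\label{contract}
\mathsf D_{t+1}\le(1-\eta)\mathsf D_t+L .
\end{equation}

Let $\nu$ be the joint law of $(H_t,\Phi_t)$. Denote the columns of $\Phi$ by $\phi_1,\dots,\phi_n$, and set
\[
a_j=\E_\nu\KL\big(\nu(\phi_j|\phi_{<j})\,\|\,\mu(\phi_j|\phi_{<j})\big),\qquad
b_j=\E_\nu\KL\big(\nu(\phi_j|\phi_{<j},H)\,\|\,\gamma_H\big),\qquad e_j=\sum_{i\ge j}a_i .
\]
The conditional law of $H$ given $\Phi$ is the same under $\nu$ and $\mu$. The chain rule, applied in both orders, gives
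\begin{equation}\label{chain}
\mathsf D_t=e_1=\KL(\nu_H\|\mu_H)+\sum_jb_j .
\end{equation}
It also shows that $e_j$ is the mean relative entropy between the two conditional laws of $\phi_{\ge j}$ given $\phi_{<j}$.

Fix $j$ and condition on $\phi_{<j}$. Under $\mu$, the remaining columns have the potential $Mw$ with its first $j-1$ columns frozen. This potential is circular in the remaining columns, because it depends only on $\Phi\Phi^*$. By Lemma~\ref{lem:psh}, it satisfies the hypothesis of Lemma~\ref{lem:T2} with $\beta=M\kappa$.

Use that lemma to couple $\Phi\sim\nu(\cdot|\phi_{<j})$ with $\Phi'\sim\mu(\cdot|\phi_{<j})$. With a common independent $X$, set $H=\cH(\Phi,X)$ and $H'=\cH(\Phi',X)$. These matrices have the laws $\nu(H|\phi_{<j})$ and $\mu(H|\phi_{<j})$. A common phase on the columns $\phi'_{\ge j}$ does not change $H'$. Hence Lemma~\ref{lem:reg} gives, after averaging over $\phi_{<j}$,
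\begin{equation}\label{couple}
\E\|H-H'\|_F^2\le\frac{2(K_++1)}{M\kappa}\,e_j .
\end{equation}

Put $\xi_H=\nu(\phi_j|\phi_{<j},H)$. Then $\nu(\phi_j|\phi_{<j})$ is the average of $\xi_H$, and $\mu(\phi_j|\phi_{<j})$ is the average of $\gamma_{H'}$. By joint convexity of relative entropy,
\[
a_j\le\E\,\KL(\xi_H\|\gamma_{H'}).
\]
Apply the first bound of Lemma~\ref{lem:ref} when $\|H\|,\|H'\|\le R$, and the second bound otherwise. The latter event has probability at most $2e^{-M}$. The eighth moments of $\|H\|$ and $\|H'\|$ are bounded by Lemma~\ref{lem:reg}, and $\E_\nu|\phi_j|^4\le2d^2/\zeta^2$ by~(\ref{rec}). H\"older's inequality and~(\ref{couple}) therefore yield
\[
e_j-e_{j+1}=a_j\le L_1b_j+\frac{L_2}{M}e_j+L_3Me^{-M/4}.
\]
For $M\ge2L_2$ we have $(1-L_2/M)^{-1}\le e^{2L_2/M}$. Iterating backward from $e_{n+1}=0$ and using $n\le s_0M$, we obtain
\[
e_1\le e^{2L_2s_0}\Big(L_1\sum_jb_j+L\Big).
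\]
By~(\ref{chain}), $\KL(\nu_H\|\mu_H)\le(1-\eta)\mathsf D_t+L$ with $\eta=e^{-2L_2s_0}/L_1$. Finally, $\mathsf D_{t+1}\le\KL(\nu_H\|\mu_H)$ by data processing. This proves~(\ref{contract}).

It follows that $\mathsf D_t\le L(M^2(1-\eta)^t+1)$. The coupling~(\ref{couple}) for $j=1$ joins $H_t$ to some $H'\sim\mu_H$ with $\E\|H_t-H'\|_F^2\le L\mathsf D_t/M$. The function $x\mapsto\log(1+x^2/\zeta)$ is $\zeta^{-1/2}$-Lipschitz, so Mirsky's inequality for singular values gives
\begin{equation}\label{Clip}
|C(H)-C(H')|\le\sqrt{N/\zeta}\,\|H-H'\|_F .
\end{equation}
Thus $|\E C(H_t)-\E C(H')|\le L\sqrt{\mathsf D_t}$. After decreasing $\eta$, this is Theorem~\ref{th:mix} for $M\ge2L_2$. For smaller $M$, both expectations are bounded by Lemma~\ref{lem:reg}, and it suffices to enlarge $L$. \hfill$\square$

\subsection{Step 3: Passage to the exponent}
We now prove Theorem~\ref{th:exp}. Let $\zeta>\theta$ and fix $t$.

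The matrix $H_t$ is built from fixed block matrices and finitely many standard matrices by sums, products and continuous functional calculus. Outside an event of exponentially small probability, all matrices involved have explicitly bounded norms. Each continuous function can therefore be replaced by a polynomial, with a uniform error as small as we wish. By Wick's formula, the expected normalized trace of a polynomial in these matrices converges to a finite sum over non-crossing pairings~\cite{voic}. Hence $\oc_t(s)$ exists, and it is computable for rational $s$.

Next, run~(\ref{rec}) for $n\le n'$ with common noise, padding the narrower $\Phi_t$ with zero columns. The function $x\mapsto(\zeta+x^2)^{-1/2}$ is Lipschitz. By~(\ref{HS}) in Appendix~\ref{app:useful},
\[
\E\|\Phi_t-\Phi_t'\|_F^2\le L\,\E\|H_{t-1}-H'_{t-1}\|_F^2+d(n'-n)/\zeta .
\]
Lemma~\ref{lem:reg} and induction give $\E\|H_t-H_t'\|_F^2=O(n'-n)$ for fixed $t$. By~(\ref{Clip}), $\oc_t$ is continuous, and the same limit results from any sequence with $n/M\to s$.

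Theorem~\ref{th:mix} states that $|\E C(H_t)/M-\Lambda_M'(n/M)|\le L((1-\eta)^t+1/M)$. Let $k\to\infty$ and then $t\to\infty$. Since $\Lambda_M'$ is non-increasing, we conclude that $\Lambda_M'(s)$ converges to a limit $\oc(s)$ for every $s\ge0$, and that
\begin{equation}\label{rate}
|\oc_t(s)-\oc(s)|\le L(1-\eta)^t,\qquad0\le s\le s_0/2 .
\end{equation}
Thus $\oc$ is continuous and non-increasing. By bounded convergence, $\Lambda_M\to\Lambda$.

For $s\ge1$, consider the law under which $H=\Sigma^{\circ\frac12}\odot X/\sqrt s$. Its relative entropy with respect to $\PP$ is at most $NM(\log s+K_+)$, and its mean MI is at most $N/(s\zeta)$. The Gibbs variational principle gives
\begin{equation}\label{loggrowth}
\Lambda_M(s)\le d(\log s+K_++1/\zeta).
\end{equation}
Hence $\oc(s)\le\Lambda(s)/s\to0$ as $s\to\infty$.

Denote the right side of~(\ref{formula}) by $\cE^\star(r)$. It is finite and convex on $(0,\infty)$, and therefore continuous. Chernoff's bound gives $\liminf\cE_M(r)\ge\cE^\star(r)$. If $r>\oc(0)$, then $\cE^\star(r)=0$, and Markov's inequality gives $\cE_M(r)\to0$.

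Otherwise, take $0<r'<r$ and choose $s>0$ with $\oc(s)=r'$. Since $\Lambda$ is differentiable at $s$, Chernoff's bound shows that $C/M\to r'$ in probability under the law proportional to $e^{-sMC}\PP$. Undoing the tilt on $\{|C/M-r'|<\epsilon\}$ and letting $\epsilon\to0$ gives $\limsup\cE_M(r)\le\Lambda(s)-sr'\le\cE^\star(r')$. Letting $r'\uparrow r$ proves~(\ref{formula}).

By~(\ref{rate}) and monotonicity, $\oc$ and its integral $\Lambda$ are computable. By~(\ref{loggrowth}), the supremum in~(\ref{formula}) may be restricted to a computable bounded interval. Hence $\cE$ is computable.

For (ii), let $\zeta'>\zeta=\theta$ and $v=d\log(\zeta'/\zeta)$. Indicating the noise level by a superscript, we have $C^{\zeta'}\le C^{\zeta}\le C^{\zeta'}+Mv$. Therefore, for $v<r/2$,
\[
\cE^{\zeta'}(r)\le\liminf\cE^\zeta_M(r)\le\limsup\cE^\zeta_M(r)\le\cE^{\zeta'}(r-v).
\]
By~(\ref{loggrowth}), the two outer terms differ by at most $v$ times a computable constant that does not depend on $\zeta'$. Letting $\zeta'\downarrow\zeta$ proves existence, convexity and computability. \hfill$\square$

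\section{Proof of Theorem~\ref{th:hard}}\label{sec:neg}
Fix $K,\zeta,\delta$ as in the theorem, and write $\tau=N^{-1}\Tr$. For a $K$-matched channel,~(\ref{psi}) becomes
\begin{equation}
\psi(U)=\sum_b\lambda_b\Tr g(D_b^{1/2}UD_b^{1/2}),\qquad g(u)=\log(1+u)+\frac{Ku}{1+u}.
\end{equation}
For small $d$, we reduce $\Lambda_M$ to a minimization over $U$. A white cluster forces the minimizer to have two eigenvalues, so that it is described by a projection. Small additional clusters then ask this projection to win a non-local game.

\subsection{Step 1: Reduction to a matrix optimization}
The following lemma is proved in Appendix~\ref{app:wide}.
\begin{lemma}\label{lem:wide}
For real $s>2d$, let
\[
m_M(s)=s\log(s/\zeta)-s+\inf_{U\succ0}\big[\psi(U)/N+\zeta\tau(U)-s\,\tau(\log U)\big].
\]
Then $0\le m_M(s)-\Lambda_M(s)/d\le2d(1+K)/\zeta+d\log(s/d)$.
\end{lemma}

\subsection{Step 2: Two wells}
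Put $t=u/(1+u)$. The derivative of $g(u)+\zeta u$ with respect to $\log u$ is
\[
\chi(t)=\frac{\zeta t}{1-t}+t+Kt(1-t).
\]
With $y=1-t$, we have $y^2\chi'(t)=\zeta+y^2(1-K+2Ky)$. This cubic is positive at $y=0$ and $y=1$. Its minimum on $[0,1]$ is $\zeta-(K-1)^3/(27K^2)$, which is negative. So $\chi$ increases from $0$, decreases on a single interval, and then increases to $\infty$.

For $s$ strictly between the two local extreme values of $\chi$, the function $g(u)+\zeta u-s\log u$ has exactly two local minima, and both are non-degenerate. The difference of their values is continuous and strictly monotone in $s$, and it changes sign on this range. Hence there is a unique $s_*>0$ for which
\[
h(u)=g(u)+\zeta u-s_*\log u
\]
attains its minimum $h_*$ at two points $u_1<u_2$. The numbers $s_*,u_1,u_2,h_*$ are computable by bisection.

Let $\varrho(u)=\min_j|\log(u/u_j)|$. The function $h$ grows at least linearly in $|\log u|$ at both ends. So there is $\ell_0>0$ with
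\begin{equation}\label{wells}
h(u)-h_*\ge\ell_0\min\{\varrho(u),\varrho(u)^2\}.
\end{equation}
Put $t_j=u_j/(1+u_j)$. Dividing the identity $\chi(t_2)-\chi(t_1)=0$ by $t_2-t_1$ gives
\begin{equation}\label{key}
K(t_1+t_2-1)=1+\frac{\zeta}{(1-t_1)(1-t_2)}>1 .
\end{equation}

\subsection{Step 3: A convex penalty on principal submatrices}
For a set $S$ of rows, let $\Theta_S$ be the coordinate projection, let $Z_{SS}$ denote the principal submatrix of $Z$, and put $D_S=I-\delta\Theta_S$. For a projection $P$ on $\C^N$, put $U_P=u_1(I-P)+u_2P$.

\begin{lemma}\label{lem:gadget}
There is a computable smooth function $f$ on $[0,1]$, depending only on $K,\zeta,\delta$, such that $f''>0$ on $[0,1]$ and, for all $S$ and $P$,
\[
\Tr g(D_S^{1/2}U_PD_S^{1/2})-\Tr g(U_P)=\Tr f(P_{SS}).
\]
\end{lemma}
\begin{proof}
Let $U=U_P$ and $T=U(I+U)^{-1}=t_1I+(t_2-t_1)P$. Then $U^{-1}+D_S=T^{-1}-\delta\Theta_S$, and
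\[
\Tr g(D_S^{1/2}UD_S^{1/2})=\log\det(I+D_SU)+K\Tr D_S(T^{-1}-\delta\Theta_S)^{-1}.
\]
The first term equals $\log\det(I+U)+\log\det(I-\delta T_{SS})$. By the Woodbury identity, the second equals
\[
K\Tr T-K\delta\Tr\big[(T-T^2)_{SS}(I-\delta T_{SS})^{-1}\big].
\]
Since $T$ has only the eigenvalues $t_1$ and $t_2$, we have $T-T^2=t_1t_2I-(t_1+t_2-1)T$. The required difference is therefore $\Tr f_0(T_{SS})$, where
\[
f_0(y)=\log(1-\delta y)+K\delta\,\frac{(t_1+t_2-1)y-t_1t_2}{1-\delta y}.
\]
For $y\in[0,1]$, the inequalities~(\ref{key}) and $2K\delta\le1/2$ give
\[
f_0''(y)=\delta^2\,\frac{2K(t_1+t_2-1-\delta t_1t_2)-(1-\delta y)}{(1-\delta y)^3}\ge\frac{\delta^2}{2}.
\]
Take $f(p)=f_0(t_1+(t_2-t_1)p)$.
\end{proof}
Fix rational constants $\ell_1,\ell_2>0$ with $2\ell_1\le f''\le2\ell_2$ on $[0,1]$.

\subsection{Step 4: From games to projections}
Given a Turing machine, take the game of result~4 in Appendix~\ref{app:useful}. It has questions $x\in\cX$ and answer sets $\cA_x$, each of size at most $q$. A pair $\{(x,a),(y,b)\}$ is \emph{rejected} if $(x,y)$ is asked with positive probability and $(a,b)$ loses.

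Delete from $\cA_x$ every answer $a$ for which the pair $(x,a),(x,a)$ is rejected. A perfect strategy does not use such answers, and deleting them cannot raise the value. If some $\cA_x$ becomes empty, the machine does not halt and we are done. Different answers to the same question have orthogonal projections in every strategy. So only rejected pairs with $x\ne y$ remain to be considered.

Let $\cS$ be a list that contains the sets $\{x\}\times\cA_x$ and these rejected pairs. Add singletons, with repetitions, until each $(x,a)$ belongs to the same number $m_0$ of members of $\cS$.

For an integer $Q$, an \emph{allocation} $\alpha$ assigns to each $x$ a probability vector $(\alpha_{xa})_{a\in\cA_x}$ with entries in $Q^{-1}\mathbb Z$. Given $\alpha$ and $k$, let $N=|\cX|Qk$, and assign $\alpha_{xa}Qk$ rows to $(x,a)$. Each $S\in\cS$ is then a set of rows. With $p_0=1/|\cX|$, define
\begin{equation}
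\Delta(P)=\frac1{|\cS|N}\sum_{S\in\cS}\|P_{SS}-p_0I\|_F^2,\qquad\Delta_{\alpha,k}=\min_P\Delta(P),
\end{equation}
where the minimum is over all projections on $\C^N$.

\begin{lemma}\label{lem:game}
There is a rational $\Delta_0>0$, computable from the game, such that the following holds for every $Q$. If the machine halts, then some $\alpha$ satisfies $\Delta_{\alpha,k}\le4/Q$ for infinitely many $k$. If it does not halt, then $\Delta_{\alpha,k}\ge\Delta_0$ for all $\alpha$ and $k$.
\end{lemma}
\begin{proof}
Suppose that the machine halts. Take a perfect strategy $(P^x_a)$ in dimension $k_0$, and choose $\alpha_{xa}$ within $1/Q$ of $\operatorname{rank}(P^x_a)/k_0$. For $k$ divisible by $k_0$, amplify the strategy to dimension $Qk$.

By reassigning surplus basis vectors, we find for each $x$ a unitary $O_x=[O_{xa}]_{a}$ in which $O_{xa}$ has $\alpha_{xa}Qk$ columns. All but at most $k$ of these columns lie in the range of $P_a^x$. The block matrix $P=p_0[O_x^*O_y]_{x,y}$ is a projection, and its diagonal blocks equal $p_0I$. For a rejected pair, the ranges of $P^x_a$ and $P^y_b$ are orthogonal, so $\|O_{xa}^*O_{yb}\|_F^2\le2k$. Hence $\Delta(P)\le4k/N\le4/Q$.

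Now suppose that the machine does not halt. Write $\|Z\|_2^2=\|Z\|_F^2/(Qk)$. Let $P$ be a projection with $\omega=|\cS||\cX|\Delta(P)\le1$. Then $\|P_{SS}-p_0I\|_2^2\le\omega$ for each $S\in\cS$. Summing the traces of the diagonal blocks gives $|\Tr P/(Qk)-1|\le|\cX|\sqrt\omega$.

Choose a projection $P'$ of rank exactly $Qk$ with $P'\preceq P$ or $P'\succeq P$. Then $\|P-P'\|_2^2\le|\cX|\sqrt\omega$. Consequently,
\[
\|P'_{SS}-p_0I\|_2\le\xi:=2|\cX|^{1/2}\omega^{1/4}\qquad\text{for all }S\in\cS .
\]
Write $P'=WW^*$, where $W$ is an isometry with square blocks $W_x$. The polar decomposition and the inequality $|z-1|\le|z^2-1|$ for $z\ge0$ give unitaries $O_x$ with $\|p_0^{-1/2}W_x-O_x^*\|_2\le\xi/p_0$. Since $\|W_x\|\le1$, we obtain
\[
\|O_x^*O_y-p_0^{-1}W_xW_y^*\|_2\le2\xi p_0^{-3/2}.
\]
Split the columns of $O_x$ according to $\alpha$. The projections $P_a^x=O_{xa}O_{xa}^*$ form a strategy. For a rejected pair, the corresponding block of $P'$ has $\|\cdot\|_2$-norm at most $\xi$. Therefore
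\[
\frac{\Tr P^x_aP^y_b}{Qk}=\|O_{xa}^*O_{yb}\|_2^2\le9\xi^2p_0^{-3}=36|\cX|^4\sqrt\omega .
\]
The strategy loses with probability at least $1/2$, so the left side is at least $1/(2q^2)$ for some rejected pair. Thus we may take $\Delta_0=(72|\cX|^4q^2)^{-2}/(|\cS||\cX|)$.
\end{proof}

\subsection{Step 5: The channel}
Let $\epsilon\in(0,1)$ be rational. Take one cluster with $D_b=I$ and $\lambda_b=1-\epsilon$. For each $S\in\cS$, take one cluster with $D_b=D_S$ and $\lambda_b=\epsilon/|\cS|$. Let $N_0=|\cX|Q$, and choose $M_0$ so that every $\lambda_bM_0$ is an integer not smaller than $N_0$. Cluster $b$ of $A_0$ is $\sqrt{K\lambda_b}\,D_{0,b}^{1/2}[\,I_{N_0}\ \ 0\,]$, where $D_b=D_{0,b}\otimes I_k$. This is a $K$-matched block channel with variances in $\{1-\delta,1\}$. The ratio $d=N_0/M_0$ can be made as small as we wish.

Define
\[
s_1=\frac{m_0f'(p_0)}{|\cS|\log(u_2/u_1)},\qquad s=s_*+\epsilon s_1,
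\]
\[
G(U)=\frac1{|\cS|}\sum_{S\in\cS}\tau\big[g(D_S^{1/2}UD_S^{1/2})-g(U)\big]-s_1\tau(\log U).
\]
The bracket in Lemma~\ref{lem:wide} then equals $\tau(h(U))+\epsilon G(U)$.

First let $U=U_P$. Apply Lemma~\ref{lem:gadget} and expand $f$ around $p_0$. We have $\sum_S\Tr P_{SS}=m_0\Tr P$ and $\tau(\log U_P)=\log u_1+\tau(P)\log(u_2/u_1)$. By the choice of $s_1$, the terms linear in $P$ cancel. Hence
\begin{equation}\label{GP}
\ell_1\Delta(P)\le G(U_P)-G_0\le\ell_2\Delta(P),\qquad
G_0=\frac{m_0}{|\cS|}\big(f(p_0)-p_0f'(p_0)\big)-s_1\log u_1 .
\end{equation}

For a general $U\succ0$, round each eigenvalue to the nearer of $u_1,u_2$ on the logarithmic scale. The result is some $U_P$, and $Y=\log U_P-\log U$ commutes with $U$. Put $\Psi_v=D^{1/2}U^{1/2}e^{vY/2}$, where $D$ is $I$ or $D_S$. Then
\[
\frac{d}{dv}\Tr g(\Psi_v\Psi_v^*)=\Tr\big[Y\,\Psi_v^*\Psi_v\,g'(\Psi_v^*\Psi_v)\big],\qquad0\le ug'(u)\le1+K/4 .
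\]
Integrating over $v\in[0,1]$ gives $|G(U)-G(U_P)|\le\ell_3\,\tau(\varrho(U))$, with $\ell_3=2+K/2+|s_1|$. If $\epsilon\ell_3\le\ell_0$, then~(\ref{wells}) implies
\begin{equation}\label{round}
\tau(h(U))+\epsilon G(U)\ge h_*+\epsilon G(U_P)-\frac{\epsilon^2\ell_3^2}{4\ell_0}.
\end{equation}

Let $m_*=s\log(s/\zeta)-s+h_*+\epsilon G_0$. This is a computable number that does not depend on $\alpha$, $k$ or $d$. Lemma~\ref{lem:wide},~(\ref{GP}) and~(\ref{round}) give
\begin{equation}\label{sandwich}
\epsilon\ell_1\Delta_{\alpha,k}-\frac{\epsilon^2\ell_3^2}{4\ell_0}-\frac{2d(1+K)}\zeta-d\log\frac sd
\le\frac{\Lambda_M(s)}d-m_*\le\epsilon\ell_2\Delta_{\alpha,k}.
\end{equation}
Choose the parameters in the following order.
\begin{enumerate}
\item Choose $Q$ with $4\ell_2/Q\le\ell_1\Delta_0/4$.
\item Choose $\epsilon$ with $s>0$, $\epsilon\ell_3\le\ell_0$ and $\epsilon\ell_3^2/(4\ell_0)\le\ell_1\Delta_0/8$.
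\item Choose $d<s/2$ such that the two terms containing $d$ on the left of~(\ref{sandwich}) total at most $\epsilon\ell_1\Delta_0/8$.
\end{enumerate}
All three choices are effective. Write $\underline\Lambda_\alpha=\liminf_k\Lambda_M(s)$ for the channel with allocation $\alpha$. By Lemma~\ref{lem:game},
\begin{equation}\label{gap}
\min_\alpha\underline\Lambda_\alpha/d-m_*\
\begin{cases}
\le\frac14\epsilon\ell_1\Delta_0,&\text{if the machine halts},\\[2pt]
\ge\frac34\epsilon\ell_1\Delta_0,&\text{otherwise}.
\end{cases}
\end{equation}

It remains to recover $\underline\Lambda_\alpha$ from the outage exponent. For a rational mesh $v>0$, let $r_j=jv$ for $1\le j\le J$, where $r_J\ge2d(1+K)/\zeta$. Since $\E C\le N(1+K)/\zeta$, Markov's inequality gives $\PP(C\le Mr_J)\ge1/2$. Splitting the range of $C$ at the points $Mr_j$ yields
\[
\max_je^{-sM^2r_j}\PP(C\le Mr_j)\le\E e^{-sMC}\le(J+2)e^{sM^2v}\max_je^{-sM^2r_j}\PP(C\le Mr_j).
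\]
Therefore $|\underline\Lambda_\alpha-\min_j[\cE(r_j)+sr_j]|\le sv$. An algorithm for $\cE$ would compute $\underline\Lambda_\alpha$ for each of the finitely many allocations. By~(\ref{gap}), it would decide the halting problem. \hfill$\square$

\section{Conclusion and Future Works}\label{sec:con}
For block channels whose LoS is matched to the scattering, the outage exponent exists and is computable exactly when $K\le1$ or $\rho\le27K^2/(K-1)^3$. The same curve marks the appearance of a second well in the potential of the white Rician channel. For an LoS that is only bounded by $K$ times the scattering, computability at all SNRs holds exactly up to a Rician factor of $0$ dB.

Three questions remain open. For $K$-bounded channels, we have not settled the range $4K/(K-1)^2<\rho\le\rho_c(K)$. We have not located the threshold for a prescribed aspect ratio. Above the threshold, we have not determined whether $\cE_M(r)$ always converges.

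\appendices
\section{Proofs of Lemmas~\ref{lem:T2}--\ref{lem:ref} and Proposition~\ref{prop}}\label{app:aux}
\begin{proof}[Proof of Lemma~\ref{lem:T2}]
On each complex line through the origin, $v-\beta|z|^2$ is radial and subharmonic. Hence $v\ge v(0)+\beta|z|^2$, and $\pi$ has Gaussian tails.

Let $u$ be smooth, real and circular, and suppose that $u$ and $\nabla u$ have polynomial growth. Result~1 in Appendix~\ref{app:useful} gives $u_0$ with $\bar\partial u_0=\bar\partial u$ and $\E_\pi|u_0|^2\le\E_\pi|\nabla u|^2/(4\beta)$. The function $u-u_0$ is entire, so its average over the circle action is constant. Averaging leaves $u$ unchanged and does not increase the norm of $u_0$. Therefore
\begin{equation}\label{poincare}
\Var_\pi u\le\frac1{4\beta}\E_\pi|\nabla u|^2 .
\end{equation}

Let $\Omega$ be a circular set with $\pi(\Omega)\ge1/2$, and let $p$ be the distance to $\Omega$. By radial mollification,~(\ref{poincare}) applies to $p$ and gives $\Var_\pi p\le1/(4\beta)$. Since $p$ vanishes on $\Omega$, we have $(\E_\pi p)^2\le\E_\pi p^2/2$. Thus $\E_\pi p^2\le1/(2\beta)$.

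Now let $u$ be a radial mollification of $p^2$. The function $u-|z|^2$ is concave, and $|\nabla u|^2\le4u$ by Jensen's inequality. For $0\le x<\beta$, the potential $v-xu$ therefore satisfies the hypothesis of the lemma with $\beta-x$ in place of $\beta$. Put $\Gamma(x)=\log\E_\pi e^{xu}$. Applying~(\ref{poincare}) to the tilted measure gives $\Gamma''(x)\le\Gamma'(x)/(\beta-x)$. Integration yields $\Gamma(\beta/2)\le\beta\,\Gamma'(0)\log2$. Removing the mollification, we obtain
\[
\E_\pi e^{\beta p^2/2}\le\sqrt2 .
\]

Every power $\pi^{\otimes j}$ satisfies the same hypothesis with the same $\beta$. Let $\mathcal Y$ be the quotient of $\C^m$ by the circle action, with distance $\min_\omega|z-e^{\mathrm{i}\omega}z'|$. A subset of $\mathcal Y^j$ lifts to a circular subset of $\C^{mj}$, and distances to it are preserved. The image of $\pi$ in $\mathcal Y$ thus has dimension-free Gaussian concentration with exponent $\beta/2$. Result~2 in Appendix~\ref{app:useful} gives the transport inequality on $\mathcal Y$. Passing to the quotient does not increase relative entropy, and couplings lift by disintegration.
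\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
The functions $(1+x^2)^{-1}$ and $(1+x^2)^{-1/2}$ have Lipschitz constants below $1/\sqrt2$. By~(\ref{HS}), both $\|F_b-F_b'\|_F$ and $\|F_b^{1/2}-F_b'^{1/2}\|_F$ are at most $\|\Phi-\Phi'\|_F$. Since $\widetilde A_b\widetilde A_b^*\preceq\lambda_bK_+I$ and $\E X_bX_b^*=\lambda_bI$, cluster $b$ contributes at most $\lambda_b(K_++1)\|\Phi-\Phi'\|_F^2$. Summing over $b$ gives the first bound.

The mean of $\cH(\Phi,X)$ has Gram matrix at most $\sum_b\lambda_bK_+I=K_+I$. Its centered part has independent Gaussian columns with covariances at most $I/M$. It becomes a standard matrix after adding an independent centered Gaussian matrix. By Jensen's inequality, its expected norm is at most $\E\|X\|\le\sqrt2(1+\sqrt d)$. The norm is a $(2M)^{-1/2}$-Lipschitz function of the underlying real unit Gaussians. Gaussian concentration gives the second bound.
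\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Let $W=\zeta I+HH^*$ and $W'=\zeta I+H'H'^*$. Then
\[
\KL(\xi\|\gamma_{H'})=\KL(\xi\|\gamma_H)+M\int\phi^*(W'-W)\phi\,d\xi+\log\det W-\log\det W' .
\]
The second bound follows at once.

For the first bound, put $a=1+R^2/\zeta$, and let $x_i$ be the eigenvalues of $W^{-1/2}(W'-W)W^{-1/2}$. Then $1/a\le1+x_i\le a$, and $\sum_ix_i^2\le4R^2\zeta^{-2}\|H-H'\|_F^2$. Under $\gamma_H$, the form $M\phi^*(W'-W)\phi$ is a sum of independent unit exponentials with weights $x_i$. The entropy inequality with parameter $1/(2a)$ bounds its $\xi$-mean by
\[
2a\KL(\xi\|\gamma_H)-2a\sum_i\log\Big(1-\frac{x_i}{2a}\Big)\le2a\KL(\xi\|\gamma_H)+\sum_i(x_i+x_i^2).
\]
Finally, $\log\det W-\log\det W'=-\sum_i\log(1+x_i)$ and $x_i-\log(1+x_i)\le ax_i^2$. The claim follows with $L_1=1+2a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Regard $Y=MC$ as a function of the underlying real unit Gaussians. The second derivative of $\log(1+x^2/\zeta)$ is bounded by $2/\zeta$. Applying this to the Hermitian dilation of $H$ shows that $\|\nabla^2Y\|\le\rho$.

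Insert the second-order Taylor bounds for $Y$ into result~3 of Appendix~\ref{app:useful}, and optimize over the drift. The Clark--Ocone formula gives $\E\int_0^1|\E[\nabla Y(\mathsf B_1)|\mathcal F_t]|^2dt=\Var\,Y$. For $s\rho<1$, we obtain
\[
\frac{s^2\Var\,C}{2(1+s\rho)}\le\frac{s\,\E C}{M}-\Lambda_M(s)\le\frac{s^2\Var\,C}{2(1-s\rho)} .
\]
The middle term converges as $k\to\infty$. Letting $s\downarrow0$ shows that $\Var\,C$ has a limit $V$, and that $\Lambda(s)=s\oc(0)-Vs^2/2+O(s^3)$. Since $\Lambda$ is concave, the expansion of $\cE$ follows from~(\ref{formula}).
\end{proof}

\section{Proof of Lemma~\ref{lem:wide}}\label{app:wide}
Let $n=sM$, which need not be an integer. Let $\pi$ be the complex Wishart law with density proportional to $(\det U)^{n-N}e^{-M\zeta\Tr U}$. Its Laplace transform and~(\ref{psi}) give $\E e^{-nC}=\E_\pi e^{-M\psi(U)}$. Put
\[
J(U)=\Tr(\zeta U/s)-N-\log\det(\zeta U/s).
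\]
Then $MNm_M(s)=\inf_U[M\psi(U)+nJ(U)]$.

The Wishart law with $n$ degrees of freedom and mean $U_0$ has relative entropy $nJ(U_0)$ with respect to $\pi$. The Gibbs variational principle and the concavity of $\psi$ give
\[
-\log\E e^{-nC}\le M\psi(U_0)+nJ(U_0).
\]
This proves the lower bound in the lemma.

For the upper bound, let $a=2N$ and $x=a/n<1$. Since $\psi\ge0$, we have $M\psi\ge(1-x)(MNm_M(s)-nJ)$. The multivariate gamma integral gives
\[
\E_\pi e^{(1-x)nJ}=\prod_{j=0}^{N-1}\frac{\Gamma(a-j)\,e^aa^{-a}}{\Gamma(n-j)\,e^nn^{-n}}
\le\prod_{j=0}^{N-1}\prod_{i=0}^{j}\frac{n-i}{a-i}\le\Big(\frac nN\Big)^{N^2}.
\]
Here we used that $y\mapsto\Gamma(y+1)e^yy^{-y}$ is increasing. Thus $\Lambda_M(s)/d\ge(1-x)m_M(s)-d\log(s/d)$. The choice $U=(s/\zeta)I$ shows that $m_M(s)\le(1+K)s/\zeta$. Since $x=2d/s$, the lemma follows. \hfill$\square$

\section{Useful Results}\label{app:useful}
\textit{1. H\"ormander's estimate~\cite{horm}.} Let $v$ be smooth on $\C^m$, with $v-\beta|z|^2$ psh and $\beta>0$. For every $\bar\partial$-closed $(0,1)$-form $f\in L^2(e^{-v})$, there is $u_0$ with $\bar\partial u_0=f$ and $\int|u_0|^2e^{-v}\le\beta^{-1}\int|f|^2e^{-v}$.

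\textit{2. Concentration implies transport~\cite[Theorem 3.2 of the arXiv version]{gozlan}.} Let $\pi$ be a probability measure with finite second moment on a Polish metric space, and equip the powers of this space with the $\ell^2$ product distance. Suppose that there are $a,b>0$ such that, for every $j$ and $x\ge0$, the $x$-enlargement of any set of $\pi^{\otimes j}$-measure at least $1/2$ has measure at least $1-be^{-ax^2}$. Then the quadratic transport cost between any $\nu$ and $\pi$ is at most $\KL(\nu\|\pi)/a$.

\textit{3. Variational formula~\cite{bd,lehec}.} Let $\mathsf B$ be a Brownian motion with filtration $(\mathcal F_t)$, and let $Y\ge0$ be Lipschitz. Then
\[
-\log\E e^{-Y(\mathsf B_1)}=\inf_u\E\Big[Y\Big(\mathsf B_1+\int_0^1u_t\,dt\Big)+\frac12\int_0^1|u_t|^2dt\Big],
\]
where the infimum is over adapted square-integrable drifts.

\textit{4. Undecidability of games~\cite[Theorem 1.1]{bcv}, following~\cite{mip}.} A game consists of finite question and answer sets, a law on pairs of questions, and a winning predicate. A strategy consists of projections $P^x_a$ on some $\C^j$ with $\sum_aP_a^x=I$ for each $x$. It answers $(x,y)$ by $(a,b)$ with probability $\Tr(P_a^xP_b^y)/j$. There is an algorithm that maps each Turing machine to a game with two properties. If the machine halts, some strategy wins with probability one. If it does not halt, every strategy wins with probability at most $1/2$.

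\textit{5. Lipschitz functions of matrices.} For Hermitian $Z,Z'$, expansion in the two eigenbases gives $\|f(Z)-f(Z')\|_F\le\mathrm{Lip}(f)\|Z-Z'\|_F$. Applying this to Hermitian dilations, for even $f$ and rectangular $\Psi,\Psi'$ we get
\begin{equation}\label{HS}
\big\|f\big((\Psi\Psi^*)^{1/2}\big)-f\big((\Psi'\Psi'^*)^{1/2}\big)\big\|_F\le\sqrt2\,\mathrm{Lip}(f)\,\|\Psi-\Psi'\|_F .
\end{equation}

\end{document}
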